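# Converse Bounds for Coupled Input-Output Dimension Reduction: Accurate Posteriors Require Accurate Forward Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled input-output dimension reduction targets the $L^2$-error of a reduced forward model, because this error bounds the expected Kullback-Leibler error of the posterior. We show that the implication can be reversed. For an $L$-Lipschitz model with Gaussian noise of variance $\sigma^2$, the posterior error is at least the squared $L^2$-error divided by $2(\sigma^2+\overline{\mathcal C}L^2)$, where $\overline{\mathcal C}$ is the subspace Poincaré constant of the prior. For an arbitrary $L$-Lipschitz surrogate, the same holds for the centered error with denominator $2(\sigma^2+2\mathcal CL^2)$, where $\mathcal C$ is the ordinary Poincaré constant. Both bounds are dimension-free and optimal at every noise level, and neither can hold without a Poincaré inequality. We also bound the goal-oriented expected information gain by closed and total Sobol' indices. This yields an approximation ratio for derivative-based sensor placement.

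## 1. Introduction

In Bayesian inverse problems, the forward model is often replaced by a cheaper one. The replacement is justified by a stability estimate: a small error in the model causes a small error in the posterior [16, 21]. For Gaussian noise of variance $\sigma^2$, and on average over the data, the Kullback-Leibler (KL) error of the posterior is at most the squared $L^2$-error of the model divided by $2\sigma^2$ [10]. Estimates of this type continue to guide the construction of surrogates, see e.g. [23].

Chen, Arnaud, Baptista and Zahm [8] base their coupled input-output dimension reduction on this estimate. They consider four objectives for a pair of subspaces: the $L^2$-error, the posterior error, the goal-oriented expected information gain (EIG), and goal-oriented Sobol' indices. One-sided inequalities reduce the two information-based objectives to the $L^2$-error, which is then bounded on both sides using derivatives. We ask how much is lost in the first step. *Can a posterior be reducible although its forward model is not?*

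One might expect so. For a single data set, a surrogate only has to be accurate where the posterior concentrates [13]. Even on average over the data, an output of large variance may be redundant given the others, and such redundancies could accumulate with the dimension. Few lower bounds are available to settle the matter. Linear Gaussian problems can be analyzed explicitly [20]. For a Gaussian reference measure, [14] bounds the KL error of input reduction from below using moments of the target, and [7] studies related a posteriori estimates. To our knowledge, no lower bound relates the posterior error to the error of a nonlinear forward model.

Our arguments use three known ideas:

- The I-MMSE identity [11] expresses mutual information through minimum mean square errors.
- A Poincaré inequality limits how much a noisy observation can reduce a variance [9, 12]. Li and Zadik [15] show that estimation bounds of this kind characterize the Poincaré inequality.
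- The relative entropy of two diffusions can be bounded by shifting one gradually onto the other [1, 2, 5].

### 1.1. Contribution and Outline

Let $\Delta$ be the posterior error and $\mathcal E_G$ the squared $L^2$-error of any pair of input and output subspaces. Let $D$ be the posterior error caused by any surrogate $\widetilde G$. If $G$ and $\widetilde G$ are $L$-Lipschitz, we prove the left-hand inequalities in

$$
\frac{\mathcal E_G}{2(\sigma^2+\overline{\mathcal C}L^2)}\le\Delta\le\frac{\mathcal E_G}{2\sigma^2},
\qquad
\frac{\operatorname{Tr}\operatorname{Cov}(G-\widetilde G)}{2(\sigma^2+2\mathcal CL^2)}\le D\le\frac{\mathbb E\|G-\widetilde G\|^2}{2\sigma^2}.
$$

The gap between the two errors thus depends on a signal-to-noise ratio and not on the dimensions. Both lower bounds are optimal for every $\sigma$ and $L$. The first is approached by affine models, and the second by dilations of high-dimensional spheres. We also give versions in terms of derivatives that need no assumption on the prior.

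Section 2 defines the objectives, and Section 3 states the main results. Section 4 applies them to sensitivity analysis and experimental design. Section 5 proves optimality of the constants and examines the assumptions. The remaining proofs are in the appendices.

## 2. Problem Setting and Objectives

Let $X$ be a random vector in $\mathbb R^d$ with law $\pi_X$, which need not have a density. A *model* is a continuously differentiable vector-valued map $F$ with $\mathbb E\|F(X)\|^2+\mathbb E\|\nabla F(X)\|_F^2<\infty$. It is $L$-Lipschitz if $\|\nabla F(x)\|_2\le L$ for all $x$, where $\|\cdot\|_2$ is the spectral norm. We often omit the argument $X$, and we write

$$
\operatorname{Var}(A)=\operatorname{Tr}\operatorname{Cov}(A),\qquad \operatorname{mmse}(A\,|\,W)=\mathbb E\|A-\mathbb E[A|W]\|^2 .
$$

Mutual information is denoted by $\mathcal I$. The letter $Z$ denotes a standard normal vector independent of $X$.

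Given a model $G\colon\mathbb R^d\to\mathbb R^m$, the data are $Y=G(X)+\sigma Z$. Let $U_r\in\mathbb R^{d\times r}$ and $V_s\in\mathbb R^{m\times s}$ have orthonormal columns, with orthogonal complements $U_\perp$ and $V_\perp$. We set $X_r=U_r^\top X$, $X_\perp=U_\perp^\top X$, $Y_s=V_s^\top Y$ and $Y_\perp=V_\perp^\top Y$. The case $r=0$ is allowed.

**Reduced order modelling.** By [8, Proposition 3.3], the squared $L^2$-distance from a model $F$ to the linear space of maps $x\mapsto V_s\,g(U_r^\top x)+\text{const}$ is

$$
\mathcal E_F=\operatorname{Var}(V_\perp^\top F)+\operatorname{mmse}(V_s^\top F\,|\,X_r).\tag{2.1}
$$

The derivative-based objective of [8] is

$$
\mathcal B_F=\mathbb E\|\nabla F\|_F^2-\mathbb E\|V_s^\top\nabla F\,U_r\|_F^2=\mathbb E\|V_\perp^\top\nabla F\|_F^2+\mathbb E\|V_s^\top\nabla F\,U_\perp\|_F^2 .\tag{2.2}
$$

**Bayesian inference.** The reduced posterior is $\widetilde\pi_{X|Y}\propto\pi_{Y_s|X_r}\pi_X$. Its error is

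$$
\Delta=\mathbb E_Y\big[\mathbb D_{KL}(\pi_{X|Y}\,\|\,\widetilde\pi_{X|Y})\big]=\mathcal I(X;Y)-\mathcal I(X_r;Y_s).\tag{2.3}
$$

No other update of the prior by a function of $(x_r,y_s)$ has a smaller error [3]. A lower bound on $\Delta$ therefore applies to all of them.

**Surrogate posteriors.** Any model $\widetilde G\colon\mathbb R^d\to\mathbb R^m$ defines a posterior $\widehat\pi_{X|Y}\propto\exp(-\|y-\widetilde G(x)\|^2/2\sigma^2)\,\pi_X$. Let $h=G-\widetilde G$, and let $\widehat\pi_Y$ be the law of $\widetilde G(X)+\sigma Z$. The chain rule for the KL divergence gives

$$
D=\mathbb E_Y\big[\mathbb D_{KL}(\pi_{X|Y}\,\|\,\widehat\pi_{X|Y})\big]=\frac{\mathbb E\|h\|^2}{2\sigma^2}-\mathbb D_{KL}(\pi_Y\,\|\,\widehat\pi_Y).\tag{2.4}
$$

The estimates of [10] and [8, Lemma 3.1] that we want to reverse are

$$
D\le\frac{\mathbb E\|h\|^2}{2\sigma^2}\qquad\text{and}\qquad\Delta\le\frac{\mathcal E_G}{2\sigma^2}.\tag{2.5}
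$$

**Functional inequalities.** Let $c$ and $\mathcal C$ be the best constants in the Cramér-Rao and Poincaré inequalities

$$
c\,\|\mathbb E\nabla f\|^2\le\operatorname{Var}(f)\le\mathcal C\,\mathbb E\|\nabla f\|^2 .
$$

Let $\overline c$ and $\overline{\mathcal C}$ be the best constants valid for every conditional law of $X_\perp$ given $X_r$, for all $U_r$. All four equal $1$ for a standard normal prior. The inequality

$$
\operatorname{mmse}(F\,|\,X_r)\le C\,\mathbb E\|\nabla F\,U_\perp\|_F^2\quad\text{for all models }F\tag{2.6}
$$

holds with $C=\overline{\mathcal C}$. It holds with $C=\mathcal C$ if $r=0$ or if $X_r$ and $X_\perp$ are independent. Theorem 3.5 of [8] states that

$$
\overline c\,\big(\|\mathbb E\nabla F\|_F^2-\|V_s^\top\mathbb E[\nabla F]\,U_r\|_F^2\big)\le\mathcal E_F\le\overline{\mathcal C}\,\mathcal B_F .\tag{2.7}
$$

## 3. Converse Bounds for the Posterior Error

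We first show that a quantity which can be estimated well from noisy data is close to a function with small derivatives. The proof, in Appendix A, applies the Cramér-Rao inequality to the noise.

**Lemma 3.1.** *Let $G$ be a model with $\|\nabla G(x)U_\perp\|_2\le L$ for all $x$, and let $Y_t=G(X)+\sqrt t\,Z$ with $t>0$. For every square integrable vector $f=f(X)$,*

$$
\operatorname{mmse}(f\,|\,X_r,Y_t)\ge\inf_g\Big\{\mathbb E\|f-g\|^2+\frac t{L^2}\,\mathbb E\|\nabla g\,U_\perp\|_F^2\Big\},\tag{3.1}
$$

*where the infimum is over models. If (2.6) holds, then*

$$
\operatorname{mmse}(f\,|\,X_r,Y_t)\ge\frac t{t+CL^2}\,\operatorname{mmse}(f\,|\,X_r).\tag{3.2}
$$

For $r=0$, inequality (3.2) is a form of the $\chi^2$-contraction estimate of [9, 12].

### 3.1. Reduced Posteriors

The results of this subsection are proved in Appendix B.

**Theorem 3.2.** *Let $G$ be an $L$-Lipschitz model. For every prior and all $U_r,V_s$,*

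$$
\Delta\ge\frac12\inf_F\Big\{\frac{\mathbb E\|G-F\|^2}{\sigma^2}+\frac{\mathcal B_F}{L^2}\Big\},\tag{3.3}
$$

*where the infimum is over models. If $\overline{\mathcal C}<\infty$, then*

$$
\Delta\ge\frac{\mathcal E_G}{2(\sigma^2+\overline{\mathcal C}L^2)}.\tag{3.4}
$$

*The constant in (3.4) is optimal for all $\sigma,L>0$.*

By (3.3), a posterior can be reduced only if $G$ is close, relative to the noise, to a model for which the objective of [8] is small. By (2.5) and (3.4), a minimizer of $\mathcal E_G$ over any family of subspaces minimizes $\Delta$ over that family up to the factor $1+\overline{\mathcal C}L^2/\sigma^2$.

The theorem also limits what any choice of subspaces can achieve. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $\mathbb E\nabla G$. Combining (3.4), (2.7) and the Eckart-Young theorem gives

$$
\inf_{U_r,V_s}\Delta\ \ge\ \frac{\overline c}{2(\sigma^2+\overline{\mathcal C}L^2)}\sum_{i>\min(r,s)}\varsigma_i^2 .
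$$

This bound is void when the mean Jacobian vanishes. With second derivatives, $\mathcal B_G$ itself controls $\Delta$ from both sides.

**Corollary 3.3.** *Let $X\sim\mathcal N(0,I_d)$, and let $G$ be $L$-Lipschitz and twice continuously differentiable. Set $R=\nabla G-V_sV_s^\top\nabla G\,U_rU_r^\top$ and $\mathcal B'=\sum_i\mathbb E\|\partial_iR\|_F^2$. If $\mathcal B_G>0$ and $\mathcal B'<\infty$, then*

$$
\Big(1+\frac{L^2}{\sigma^2}+\frac{\mathcal B'}{\mathcal B_G}\Big)^{-1}\frac{\mathcal B_G}{2\sigma^2}\le\Delta\le\frac{\mathcal B_G}{2\sigma^2}.\tag{3.5}
$$

When only the input is reduced, the bound can be localized to the discarded directions, with a separate signal-to-noise ratio for each output direction.

**Proposition 3.4.** *Let $s=m$ and $\Gamma=\mathbb E[\operatorname{Cov}(G\,|\,X_r)]$. Let $K$ be a symmetric matrix with $\overline{\mathcal C}\,\nabla G(x)U_\perp U_\perp^\top\nabla G(x)^\top\preceq K$ for all $x$. Set $\psi(k)=k^{-1}\log(1+k/\sigma^2)$ and $\psi(0)=\sigma^{-2}$. Then*

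$$
\tfrac12\operatorname{Tr}\big(\Gamma\,\psi(K)\big)\le\Delta\le\tfrac12\log\det\big(I_m+\Gamma/\sigma^2\big).\tag{3.6}
$$

For an affine model with standard normal prior we may take $K=\Gamma$, and both bounds are equalities. In general $\Gamma\preceq K$ by (2.6). If also $\Gamma\succeq\alpha K$, the two bounds differ by a factor of at most $1/\alpha$ at all noise levels. For $r=0$, the proposition bounds the EIG $\mathcal I(X;Y)$.

### 3.2. General Surrogates

We now allow surrogates without any low-dimensional structure. The proofs are in Appendix C.

**Theorem 3.5.** *Let $G$ and $\widetilde G$ be $L$-Lipschitz models, and let $h=G-\widetilde G$. For every prior,*

$$
D\ge\frac14\inf_g\Big\{\frac{\mathbb E\|h-g\|^2}{\sigma^2}+\frac{\mathbb E\|\nabla g\|_F^2}{L^2}\Big\},\tag{3.7}
$$

*where the infimum is over models. If $\mathcal C<\infty$, then*

$$
D\ge\frac{\operatorname{Var}(h)}{2(\sigma^2+2\mathcal CL^2)}.\tag{3.8}
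$$

*The constant in (3.8) is optimal for all $\sigma,L>0$, and $1/4$ is the best absolute constant in (3.7).*

The error must be centered in (3.8), since a constant shift orthogonal to the range of $G$ leaves the posterior unchanged.

Set $\beta=\mathcal CL^2/\sigma^2$. When $\mathbb Eh=0$, identity (2.4) shows that (3.8) is equivalent to

$$
\mathbb D_{KL}(\pi_Y\,\|\,\widehat\pi_Y)\le\frac{2\beta}{1+2\beta}\cdot\frac{\mathbb E\|G-\widetilde G\|^2}{2\sigma^2}.
$$

Without the first factor, this is the reverse transport inequality for the heat semigroup [4]. That factor produces the decay of order $\sigma^{-4}$ found asymptotically in [6], here with an explicit dimension-free constant.

A Poincaré inequality is also necessary for these bounds.

**Proposition 3.6.** *Let $\mathbb E\|X\|^2<\infty$. Suppose that (3.8) holds with a constant $\kappa$ in place of $2\mathcal C$, for all $m,\sigma,L$ and all $L$-Lipschitz models. Then $\mathcal C\le\kappa$. The same conclusion follows if (3.4) always holds with $\kappa$ in place of $\overline{\mathcal C}$.*

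The converse is not caused by the sensitivity of the KL divergence to tails. It persists for the squared Hellinger error

$$
H=\mathbb E_Y\int\big(\sqrt{\mathrm d\pi_{X|Y}}-\sqrt{\mathrm d\widehat\pi_{X|Y}}\big)^2 .
$$

**Corollary 3.7.** *In the setting of (3.8), assume $\mathbb Eh=0$ and set $\varepsilon=\mathbb E\|h\|^2/\sigma^2$. Then*

$$
\frac{\min(\varepsilon,1)}{96\,(1+2\beta)^3}\le H\le\min(\varepsilon/2,\,2).
$$

**Remark 3.8 (Locally Lipschitz models).** By (2.4) and the joint convexity of the KL divergence, $D$ is a concave function of the prior. Moreover, the proof of Theorem 3.5 uses the Jacobian bounds only almost surely. Suppose that $\pi_X$ has convex support and $-\nabla^2\log\pi_X\succeq\rho I_d$ with $\rho>0$. Its restriction to a convex set $\Omega$ of positive probability then has Poincaré constant at most $1/\rho$ [8, Proposition 3.6]. If both Jacobians are bounded by $L$ on $\Omega$, it follows that

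$$
D\ge\mathbb P(X\in\Omega)\,\frac{\operatorname{Var}(h\,|\,X\in\Omega)}{2(\sigma^2+2L^2/\rho)}.
$$

## 4. Application to Goal-oriented Objectives

In this section $X$ has independent components, $\mathcal C<\infty$, and $U_r$ selects $r$ coordinates. For a standard normal prior, a rotation brings every $U_r$ to this form. The proofs are in Appendix D.

### 4.1. Information Gain and Sobol' Indices

Let $\mathcal V=\operatorname{Var}(V_s^\top G)>0$. The goal-oriented EIG and the closed and total Sobol' indices are

$$
\Phi(V_s|U_r)=\mathcal I(X_r;Y_s),\qquad S^{\rm cl}=\frac{\operatorname{Var}(\mathbb E[V_s^\top G|X_r])}{\mathcal V},\qquad S^{\rm tot}=\frac{\operatorname{mmse}(V_s^\top G\,|\,X_\perp)}{\mathcal V}.
$$

**Theorem 4.1.** *If $G$ is $L$-Lipschitz, then for every $V_s$,*

$$
\frac{\mathcal V\,S^{\rm cl}}{2(\sigma^2+2\mathcal CL^2)}\le\Phi(V_s|U_r)\le\frac{\mathcal V\,S^{\rm tot}}{2\sigma^2},\tag{4.1}
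$$

$$
\frac{\mathcal V\,S^{\rm tot}}{2(\sigma^2+\mathcal CL^2)}\le\mathcal I(X_r;Y_s\,|\,X_\perp)\le\frac{\mathcal V\,S^{\rm tot}}{2\sigma^2}.\tag{4.2}
$$

For sub-Gaussian data, a lower bound like (4.1) follows from the Donsker-Varadhan formula, as in [19]. Here a Poincaré inequality suffices, so Laplace and exponential priors are included.

The two indices in (4.1) cannot be replaced by a single one. Let $X$ be uniform on $[0,2\pi]^2$ and $X_r=X_1$. For $G=\sin x_1\sin x_2$ we have $S^{\rm cl}=0$ and $\Phi>0$. For $G=\sin(x_1+x_2)$ we have $S^{\rm tot}=1$ and $\Phi=0$.

### 4.2. Sensor Placement

For $\tau\subseteq\{1,\ldots,m\}$, let $V_\tau$ select the outputs indexed by $\tau$. The design $\tau^*$ of [8] consists of the indices of the $s$ largest diagonal entries of

$$
H_Y(U_r)=\mathbb E[\nabla G\,U_rU_r^\top\nabla G^\top].
$$

It maximizes a lower bound on $\Phi$ that can be negative, and no approximation ratio is given there. Theorem 4.1 provides one.

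**Corollary 4.2.** *If $G$ is $L$-Lipschitz and $H_Y(U_r)\neq0$, then*

$$
\Phi(V_{\tau^*}|U_r)\ge\frac1{1+2\beta}\cdot\frac{c\,\|V_{\tau^*}^\top\mathbb E[\nabla G]\,U_r\|_F^2}{\mathcal C\operatorname{Tr}(V_{\tau^*}^\top H_Y(U_r)V_{\tau^*})}\cdot\max_{|\tau|=s}\Phi(V_\tau|U_r).
$$

Given $c$ and $\mathcal C$, the middle factor can be estimated from the Jacobian samples used to find $\tau^*$. It equals $1$ for affine models with standard normal prior.

## 5. Extremal Examples

In the first two examples the prior is standard normal, and $\sigma,L>0$ are arbitrary.

### 5.1. A Redundant Sensor

Let $d=r=1$, $G(x)=L(\cos\alpha,\sin\alpha)^\top x$ and $V_s=(1,0)^\top$. Then $\mathcal E_G=L^2\sin^2\alpha$ and

$$
\Delta=\frac12\log\frac{\sigma^2+L^2}{\sigma^2+L^2\cos^2\alpha}.
$$

As $\alpha\to0$, the ratio $\Delta/\mathcal E_G$ tends to $1/(2(\sigma^2+L^2))$. Hence (3.4) is optimal.

### 5.2. A Dilated Sphere

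Let $d=m=n$ be large and $a_n=\sqrt n-n^{1/4}$. Choose a continuously differentiable function $\chi$ with $0\le\chi'\le1$, such that $\chi(t)=t$ for $t\le a_n-1$ and $\chi(t)=a_n$ for $t\ge a_n+1$. Set

$$
G(x)=L\,\chi(\|x\|)\frac x{\|x\|},\qquad\widetilde G=(1-n^{-1/2})\,G .
$$

The eigenvalues of $\nabla G(x)$ are $L\chi'(\|x\|)$ and $L\chi(\|x\|)/\|x\|$, so both models are $L$-Lipschitz. We have $\|G(X)\|\le La_n$, with equality on an event whose probability tends to one. Therefore $\mathbb Eh=0$ and $\operatorname{Var}(h)\to L^2$.

On that event, rotation invariance shows that $\|Y\|^2$ has the law of $L^2a_n^2+2La_n\sigma Z_1+\sigma^2\|Z\|^2$. Consider the statistic

$$
\frac{\|y\|^2-L^2a_n^2-n\sigma^2}{\sqrt n}.
$$

By the central limit theorem, its law under $\pi_Y$ tends to $\mathcal N(0,v)$ with $v=4L^2\sigma^2+2\sigma^4$. In the same way, its law under $\widehat\pi_Y$ tends to $\mathcal N(-2L^2,v)$. Data processing and weak lower semicontinuity give $\liminf_n\mathbb D_{KL}(\pi_Y\|\widehat\pi_Y)\ge2L^4/v$. By (2.4),

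$$
\limsup_{n\to\infty}D\le\frac{L^2}{2\sigma^2}-\frac{L^4}{\sigma^2(\sigma^2+2L^2)}=\frac{L^2}{2(\sigma^2+2L^2)}.
$$

Hence (3.8) is optimal.

By (A.3) below, the infimum in (3.7) is at least $\operatorname{Var}(h)/(\sigma^2+L^2)$. Any admissible constant in (3.7) is therefore at most $(\sigma^2+L^2)/(2(\sigma^2+2L^2))$, which tends to $1/4$ as $\sigma\to0$.

### 5.3. Role of the Assumptions

**A mean-square Jacobian bound is not enough.** Let $X$ be standard exponential, and let $f\ne0$ be smooth with support in $[0,1]$. Take $G(x)=e^{a/2}f(x-a)$ and $\widetilde G=0$. As $a\to\infty$, $\mathbb E|G'|^2$ stays constant and $\operatorname{Var}(G)$ has a positive limit. Conditioning on the indicator of $\{X>a\}$ shows that $D=\mathcal I(X;Y)$ is at most the entropy of this indicator plus $\frac12e^{-a}\log(1+e^a\|f\|_\infty^2/\sigma^2)$. Thus $D\to0$.

**The surrogate must also be regular.** Let $X\sim\mathcal N(0,1)$, $G=0$ and $\widetilde G=a\operatorname{sign}(x)$ with $a>0$. Then $\operatorname{Var}(h)=a^2$, whereas $D=\mathbb E\log\cosh(aY/\sigma^2)\le a/\sigma$.

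**In (3.4), $\overline{\mathcal C}$ cannot be replaced by a multiple of $\mathcal C$.** Let $\xi\sim\mathcal N(0,I_n)$, $X_r=\xi\xi^\top/\|\xi\|\in\mathbb R^{n^2}$ and $X_\perp=\xi$. Then $X$ is a $\sqrt3$-Lipschitz image of $\xi$, so $\mathcal C\le3$. Take $G(X)=X_\perp$ and $s=m=n$. Since $X_r$ determines $\xi$ up to a uniformly random sign, $\mathcal E_G=n$ and $\Delta\le\log2$.

## 6. Conclusions

For Lipschitz models, the posterior error and the $L^2$-error of coupled dimension reduction are equivalent, with optimal constants that do not depend on the dimensions. The same holds for general Lipschitz surrogates up to constant shifts. Under independent inputs, the goal-oriented EIG is controlled by the two Sobol' indices. The four objectives of [8] are thereby linked by lower as well as upper bounds.

The equivalence weakens as $L/\sigma$ grows, and Section 5 shows that this cannot be avoided in general. Proposition 3.4 removes the loss for input reduction when $\Gamma$ is comparable to $K$. A similar criterion for output reduction would be useful. We have not determined the best constants in Corollary 3.7 or in the lower bound of (4.1), and we have not treated non-Gaussian noise.

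## Appendix A. Estimation Error and Mutual Information

Let $A$ be a square integrable function of $X$, and let $Z$ be independent of $(X,W)$. The I-MMSE identity [11, Theorem 2], applied conditionally on $W$, reads

$$
\mathcal I(X;\sqrt\gamma A+Z\,|\,W)=\frac12\int_0^\gamma\operatorname{mmse}(A\,|\,W,\sqrt uA+Z)\,\mathrm du .\tag{A.1}
$$

The integrand is nonincreasing in $u$. Hence

$$
\frac{\operatorname{mmse}(A\,|\,W,A+\sigma Z)}{2\sigma^2}\le\mathcal I(X;A+\sigma Z\,|\,W)\le\frac{\operatorname{mmse}(A\,|\,W)}{2\sigma^2}.\tag{A.2}
$$

### A.1. Proof of Lemma 3.1

Let $\phi(x_r,y)$ be a smooth, compactly supported estimator of $f$. Define

$$
\bar\phi(x_r,a)=\mathbb E\,\phi(x_r,a+\sqrt tZ),\qquad g(x)=\bar\phi(U_r^\top x,G(x)).
$$

We have $\nabla g\,U_\perp=\nabla_a\bar\phi\,\nabla G\,U_\perp$, so $\|\nabla g\,U_\perp\|_F\le L\|\nabla_a\bar\phi\|_F$. Given $X$, the estimator $\phi(X_r,Y_t)$ has mean $g(X)$. By the Cramér-Rao inequality for $\mathcal N(0,tI_m)$, applied to each component, its conditional variance is at least $t\|\nabla_a\bar\phi\|_F^2$. Therefore

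$$
\mathbb E\|f-\phi(X_r,Y_t)\|^2\ge\mathbb E\|f-g\|^2+\frac t{L^2}\,\mathbb E\|\nabla g\,U_\perp\|_F^2 .
$$

Such estimators are dense in $L^2$ of the law of $(X_r,Y_t)$. Taking the infimum over $\phi$ gives (3.1).

Now assume (2.6). For any model $g$, the triangle and Cauchy-Schwarz inequalities give

$$
\begin{aligned}
\operatorname{mmse}(f|X_r)&\le\Big(\sqrt{\mathbb E\|f-g\|^2}+\sqrt{C\,\mathbb E\|\nabla g\,U_\perp\|_F^2}\Big)^2\\
&\le\Big(1+\frac{CL^2}t\Big)\Big(\mathbb E\|f-g\|^2+\frac t{L^2}\mathbb E\|\nabla g\,U_\perp\|_F^2\Big).
\end{aligned}\tag{A.3}
$$

Together with (3.1), this proves (3.2). $\square$

## Appendix B. Proofs for Reduced Posteriors

### B.1. Proof of Theorem 3.2

By (2.3) and the chain rule,

$$
\Delta=\mathcal I(X;Y_\perp\,|\,Y_s)+\mathcal I(X;Y_s\,|\,X_r).
$$

The noises $V_s^\top Z$ and $V_\perp^\top Z$ are independent, so (A.2) applies to both terms. Further conditioning can only decrease the estimation error, and thus

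$$
2\sigma^2\Delta\ge\operatorname{mmse}(V_\perp^\top G\,|\,Y)+\operatorname{mmse}(V_s^\top G\,|\,X_r,Y).
$$

Apply (3.1) with $t=\sigma^2$ to each term, taking $r=0$ for the first. This bounds $2\sigma^2\Delta$ from below by the infimum over models $g_1,g_2$ of

$$
\mathbb E\|V_\perp^\top G-g_1\|^2+\mathbb E\|V_s^\top G-g_2\|^2+\frac{\sigma^2}{L^2}\big(\mathbb E\|\nabla g_1\|_F^2+\mathbb E\|\nabla g_2U_\perp\|_F^2\big).
$$

With $F=V_\perp g_1+V_sg_2$, this expression equals $\mathbb E\|G-F\|^2+\sigma^2\mathcal B_F/L^2$ by (2.2). This proves (3.3).

Since $\sqrt{\mathcal E_G}$ is the distance from $G$ to a linear subspace, (2.7) gives, for every model $F$,

$$
\mathcal E_G\le\Big(\sqrt{\mathbb E\|G-F\|^2}+\sqrt{\overline{\mathcal C}\,\mathcal B_F}\Big)^2\le(\sigma^2+\overline{\mathcal C}L^2)\Big(\frac{\mathbb E\|G-F\|^2}{\sigma^2}+\frac{\mathcal B_F}{L^2}\Big).
$$

Hence (3.3) implies (3.4). Optimality was shown in Section 5.1. $\square$

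### B.2. Proof of Corollary 3.3

The upper bound follows from (2.5) and (2.7).

For the lower bound, note that $M\mapsto M-V_sV_s^\top MU_rU_r^\top$ is an orthogonal projection for the Frobenius inner product. Hence $\mathbb E\langle\nabla G,R\rangle=\mathbb E\|R\|_F^2=\mathcal B_G$, and $\mathbb E\langle\nabla F,R\rangle\le\sqrt{\mathcal B_F\mathcal B_G}$ for every model $F$.

Let $w(x)=R(x)x-\operatorname{div}R(x)$, with the divergence taken row by row. Gaussian integration by parts and the standard bound for the Gaussian divergence [18, Proposition 1.3.1] give

$$
\mathbb E\langle\nabla(G-F),R\rangle=\mathbb E[(G-F)^\top w],\qquad\mathbb E\|w\|^2\le\mathcal B_G+\mathcal B' .
$$

Therefore

$$
\begin{aligned}
\mathcal B_G^2&\le\Big(\sqrt{\mathbb E\|G-F\|^2\,(\mathcal B_G+\mathcal B')}+\sqrt{\mathcal B_F\mathcal B_G}\Big)^2\\
&\le\Big(\frac{\mathbb E\|G-F\|^2}{\sigma^2}+\frac{\mathcal B_F}{L^2}\Big)\big(\sigma^2(\mathcal B_G+\mathcal B')+L^2\mathcal B_G\big).
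\end{aligned}
$$

Taking the infimum over $F$ and using (3.3) gives (3.5). $\square$

### B.3. Proof of Proposition 3.4

Here $\Delta=\mathcal I(X;Y|X_r)$. Gaussians maximize entropy for a given covariance, so $\Delta\le\frac12\mathbb E\log\det(I_m+\operatorname{Cov}(G|X_r)/\sigma^2)$. The upper bound follows from the concavity of $\log\det$.

For the lower bound, we may assume $K\succ0$ by continuity. After a rotation of the outputs, $K=\operatorname{diag}(k_1,\ldots,k_m)$. Set $A=K^{-1/2}G(X)$ and $\gamma_i=k_i/\sigma^2$. For $u\ge0$, define $W^u$ by

$$
W_i^u=\sqrt{\min(u,\gamma_i)}\,A_i+Z_i .
$$

Then $W^0=Z$, and $W^u=Y/\sigma$ for $u\ge\max_i\gamma_i$. Between consecutive values of the $\gamma_i$, the components with $\gamma_i\le u$ do not change. Apply the chain rule and (A.1) on each such interval, conditioning on $X_r$ and on these components. Summing over the intervals gives

$$
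\Delta=\frac12\sum_{i=1}^m\int_0^{\gamma_i}\operatorname{mmse}(A_i\,|\,X_r,W^u)\,\mathrm du .
$$

The vector $W^u/\sqrt u$ is an observation, with noise variance $1/u$, of the model $G^u=J_uK^{-1/2}G$, where $J_u$ is diagonal with entries in $[0,1]$. The assumption on $K$ gives $\overline{\mathcal C}\|\nabla G^uU_\perp\|_2^2\le1$. By (3.2), the $i$-th integrand is at least $\Gamma_{ii}/(k_i(1+u))$. Integrating yields $\Delta\ge\frac12\sum_i\Gamma_{ii}\psi(k_i)$. $\square$

## Appendix C. Proofs for General Surrogates

### C.1. Proof of Theorem 3.5

We move from $\widetilde G$ to $G$ while the noise is being added. Let $T=\sigma^2$, and let $\theta\colon[0,T]\to[0,1]$ be continuously differentiable with $\theta(0)=0$ and $\theta(T)=1$. Let $(B_t)$ be a standard Brownian motion in $\mathbb R^m$, independent of $X$. Define

$$
G_t=\widetilde G+\theta(t)\,(h-\mathbb Eh)+\frac tT\,\mathbb Eh,\qquad Y_t=G_t(X)+B_t .
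$$

Then $Y_0=\widetilde G(X)$ and $Y_T\sim\pi_Y$. Each $G_t$ is $L$-Lipschitz, because $\nabla G_t$ is a convex combination of $\nabla\widetilde G$ and $\nabla G$. Writing $\dot G_t$ for the time derivative, we claim that

$$
\mathbb D_{KL}(\pi_Y\,\|\,\widehat\pi_Y)\le\frac12\int_0^T\mathbb E\big\|\mathbb E[\dot G_t(X)\,|\,Y_t]\big\|^2\,\mathrm dt .\tag{C.1}
$$

This is an entropy estimate for Fokker-Planck equations of the kind studied in [5]. We give a direct proof.

Let $\phi$ be smooth with compact support, and set $u_t(y)=\log\mathbb E\exp\phi(y+\sqrt{T-t}\,Z)$. This function is smooth with bounded derivatives. It satisfies $u_T=\phi$ and

$$
\partial_tu_t+\tfrac12\operatorname{Tr}\nabla^2u_t=-\tfrac12\|\nabla u_t\|^2 .
$$

By Itô's formula, conditioning on $Y_t$ and completing the square,

$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\,u_t(Y_t)=\mathbb E\Big[\nabla u_t(Y_t)^\top\dot G_t(X)-\tfrac12\|\nabla u_t(Y_t)\|^2\Big]\le\tfrac12\,\mathbb E\big\|\mathbb E[\dot G_t(X)|Y_t]\big\|^2 .
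$$

Jensen's inequality gives $\mathbb Eu_0(Y_0)\le\log\int e^\phi\,\mathrm d\widehat\pi_Y$. Integrating in time, we find that $\int\phi\,\mathrm d\pi_Y-\log\int e^\phi\,\mathrm d\widehat\pi_Y$ is at most the right-hand side of (C.1). By the Donsker-Varadhan formula, the supremum of this expression over $\phi$ is $\mathbb D_{KL}(\pi_Y\|\widehat\pi_Y)$. This proves (C.1).

Since $h-\mathbb Eh$ is centered, the integrand in (C.1) equals

$$
\frac{\|\mathbb Eh\|^2}{T^2}+\theta'(t)^2\big(\operatorname{Var}(h)-\operatorname{mmse}(h|Y_t)\big).
$$

When we insert this into (2.4), the terms in $\mathbb Eh$ cancel, and we obtain

$$
D\ge\frac{\operatorname{Var}(h)}{2T}-\frac12\int_0^T\theta'(t)^2\big(\operatorname{Var}(h)-\operatorname{mmse}(h|Y_t)\big)\,\mathrm dt .\tag{C.2}
$$

To prove (3.7), denote the infimum there by $Q$ and take $\theta(t)=t/T$. Inequality (3.1) for the model $G_t$, with $r=0$, gives $\operatorname{mmse}(h|Y_t)\ge tQ$ for $t\le T$. Hence $D\ge\frac1{2T^2}\int_0^TtQ\,\mathrm dt=Q/4$.

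To prove (3.8), let $k=\mathcal CL^2$. By (3.2),

$$
\operatorname{Var}(h)-\operatorname{mmse}(h|Y_t)\le\frac k{k+t}\operatorname{Var}(h).
$$

Choose $\theta'(t)=(k+t)/(kT+T^2/2)$. Then $\int_0^T\theta'(t)^2\frac k{k+t}\,\mathrm dt=\frac{2k}{T(2k+T)}$, and (C.2) gives

$$
D\ge\frac{\operatorname{Var}(h)}{2T}\Big(1-\frac{2k}{2k+T}\Big)=\frac{\operatorname{Var}(h)}{2(T+2k)}.
$$

Optimality was shown in Section 5.2. $\square$

### C.2. Proof of Proposition 3.6

Let $f\colon\mathbb R^d\to\mathbb R$ be continuously differentiable with compact support. Take $G(x)=(x,\delta f(x))$ and $\widetilde G(x)=(x,0)$, so that we may set $L^2=1+\delta^2\|\nabla f\|_\infty^2$. Let $r=s=d$, with $V_s$ selecting the first $d$ outputs.

Both approximate posteriors equal $\pi_{X|Y_s}$, where $Y_s$ is $X$ plus Gaussian noise. Hence $D=\Delta=\mathcal I(X;Y_\perp|Y_s)$, while $\operatorname{Var}(h)=\mathcal E_G=\delta^2\operatorname{Var}(f)$. Either hypothesis, together with the upper bound in (A.2), gives

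$$
\frac{\operatorname{Var}(f)}{\sigma^2+\kappa L^2}\le\frac{\operatorname{mmse}(f|Y_s)}{\sigma^2}\le\frac{\mathbb E\big(f(X)-f(Y_s)\big)^2}{\sigma^2}.
$$

Let $\delta\to0$ and then $\sigma\to0$. Dominated convergence yields $\operatorname{Var}(f)\le\kappa\,\mathbb E\|\nabla f\|^2$. Smooth truncation and cutoff extend this to all continuously differentiable $f$. $\square$

### C.3. Proof of Corollary 3.7

The upper bound follows from $H\le2$ and $H\le D\le\varepsilon/2$. For the lower bound, we compare the two divergences through a moment of the log-likelihood ratio, in the spirit of [22].

Let $\ell=\log(\mathrm d\pi_{X|Y}/\mathrm d\widehat\pi_{X|Y})$, evaluated at $(X,Y)$, and let $z=e^{-\ell/2}$. Then $D=\mathbb E[\ell+z^2-1]$ and $H=\mathbb E(1-z)^2$. We have

$$
\ell+z^2-1\le(2+\ell_+)(1-z)^2 .
$$

For $z\ge1$, this follows from $\log z\ge(z-1)-(z-1)^2/2$. For $z<1$, it is equivalent to $\ell z(2-z)\le(1-z)(3-z)$, which follows from $\ell\le1/z-z$ and $(1+z)(2-z)\le3-z$.

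Since $|1-z|\le1$ where $\ell>0$, the Cauchy-Schwarz inequality and $H\le\varepsilon/2$ give

$$
D\le2H+\sqrt{H\,\mathbb E\ell_+^2}\le\sqrt H\,\Big(\sqrt{2\varepsilon}+\sqrt{\mathbb E\ell_+^2}\Big).\tag{C.3}
$$

Write $\ell=\ell_1-\ell_2$, where

$$
\ell_1=\frac{\|h\|^2}{2\sigma^2}+\frac{h^\top Z}\sigma,\qquad \ell_2=\log\frac{\mathrm d\pi_Y}{\mathrm d\widehat\pi_Y}(Y).
$$

Since $h$ is $2L$-Lipschitz, the Poincaré inequality gives $\operatorname{Var}(\|h\|^2)\le16\,\mathcal CL^2\,\mathbb E\|h\|^2$. Hence $\mathbb E\ell_1^2\le\varepsilon b$ with $b=1+4\beta+\varepsilon/4$. For the negative part of $\ell_2$,

$$
\mathbb E(\ell_2)_-^2\le2\,\mathbb E[\ell_2+e^{-\ell_2}-1]=2\,\mathbb D_{KL}(\pi_Y\|\widehat\pi_Y)\le\varepsilon .
$$

As $\ell_+\le|\ell_1|+(\ell_2)_-$, inequality (C.3) yields $D^2\le H\varepsilon(\sqrt2+1+\sqrt b)^2\le12H\varepsilon b$. Finally, $D\ge\varepsilon/(2(1+2\beta))$ by (3.8), and $b\le2(1+2\beta)\max(\varepsilon,1)$. These three inequalities give the claim. $\square$

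## Appendix D. Proofs for Goal-oriented Objectives

### D.1. Proof of Theorem 4.1

Replacing $G$ by $V_s^\top G$, we may assume $V_s=I_m$. Let $k=\mathcal CL^2$. Every subvector of $X$ satisfies the Poincaré inequality with constant $\mathcal C$.

Inequality (4.2) follows from (A.2) with $W=X_\perp$, together with (3.2) with the roles of $X_r$ and $X_\perp$ exchanged. By independence, $\Phi\le\mathcal I(X_r;Y,X_\perp)=\mathcal I(X_r;Y|X_\perp)$. This gives the upper bound in (4.1).

For the lower bound we use a moment estimate from the approach of [17]. Let $p$ and $q$ be positive densities whose covariances are at most $vI_m$ and whose means differ by $\delta$. Set $p_t=(1-t)p+tq$. Direct integration in $t$ shows that

$$
\mathbb D_{KL}(p\|q)=\int_0^1t\int\frac{(p-q)^2}{p_t}\,\mathrm dy\,\mathrm dt .
$$

The variance of $p_t$ in the direction of $\delta$ is at most $v+t(1-t)\|\delta\|^2$. By the Cauchy-Schwarz inequality, the inner integral is therefore at least $\|\delta\|^2/(v+t(1-t)\|\delta\|^2)$. Jensen's inequality for the probability measure $2t\,\mathrm dt$ then gives

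$$
\mathbb D_{KL}(p\|q)\ge\frac{\|\delta\|^2}{2v+\|\delta\|^2/3}.\tag{D.1}
$$

Now reveal the $r$ selected coordinates one at a time. Let $p_i$ be the conditional density of $Y$ given the first $i$ of them, and let $\delta_i$ be the difference between the means of $p_i$ and $p_{i-1}$. The chain rule and the orthogonality of martingale increments give

$$
\Phi=\sum_{i=1}^r\mathbb E\,\mathbb D_{KL}(p_i\|p_{i-1}),\qquad\mathcal VS^{\rm cl}=\sum_{i=1}^r\mathbb E\|\delta_i\|^2 .
$$

By the Poincaré inequality in the unrevealed coordinates, each $p_i$ has covariance at most $vI_m$ with $v=\sigma^2+k$.

Fix the first $i-1$ coordinates, and let $\mathbb E_i$ denote expectation over the $i$-th. Then $\delta_i$ is a centered $L$-Lipschitz function of one real variable. The Poincaré inequality, applied to $\delta_i$ and to $\|\delta_i\|^2$, gives

$$
\mathbb E_i\|\delta_i\|^2\le k,\qquad\mathbb E_i\|\delta_i\|^4\le(\mathbb E_i\|\delta_i\|^2)^2+4k\,\mathbb E_i\|\delta_i\|^2\le5k\,\mathbb E_i\|\delta_i\|^2 .
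$$

By (D.1) and the Cauchy-Schwarz inequality, whenever $\mathbb E\|\delta_i\|^2>0$,

$$
\mathbb E\,\mathbb D_{KL}(p_i\|p_{i-1})\ge\frac{(\mathbb E\|\delta_i\|^2)^2}{2v\,\mathbb E\|\delta_i\|^2+\mathbb E\|\delta_i\|^4/3}\ge\frac{\mathbb E\|\delta_i\|^2}{2(\sigma^2+11k/6)}.
$$

Summing over $i$ and using $11/6\le2$ completes the proof. $\square$

### D.2. Proof of Corollary 4.2

For any design $V_\tau$, the Poincaré inequality in the variables $X_r$ gives $\mathcal VS^{\rm tot}\le\mathcal C\operatorname{Tr}(V_\tau^\top H_Y(U_r)V_\tau)$. The right-hand side is largest at $\tau^*$. By (4.1),

$$
\max_{|\tau|=s}\Phi(V_\tau|U_r)\le\frac{\mathcal C}{2\sigma^2}\operatorname{Tr}(V_{\tau^*}^\top H_Y(U_r)V_{\tau^*}).
$$

By independence, the map $x\mapsto\mathbb E[V_{\tau^*}^\top G\,|\,X_r=U_r^\top x]$ has mean Jacobian $V_{\tau^*}^\top\mathbb E[\nabla G]U_rU_r^\top$. The Cramér-Rao inequality and (4.1) give

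$$
\Phi(V_{\tau^*}|U_r)\ge\frac{c\,\|V_{\tau^*}^\top\mathbb E[\nabla G]U_r\|_F^2}{2\sigma^2(1+2\beta)}.
$$

Combining the two bounds proves the corollary. $\square$
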